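# The Square-Root Threshold for the Precedence Constrained Asymmetric Traveling Salesman Problem under the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Precedence Constrained Asymmetric Traveling Salesman Problem (PCATSP) asks for a cheapest tour through $n$ nodes that respects a given partial order. Its path version is the Sequential Ordering Problem (SOP), and its clustered version is the Precedence Constrained Generalized Traveling Salesman Problem (PCGTSP). We determine the approximation exponents of these problems for non-negative, possibly asymmetric costs that satisfy the triangle inequality. For an arbitrary partial order, we round a compact flow relaxation of the PCATSP within a factor $n^{1/2+o(1)}$ in deterministic polynomial time, and we obtain the same approximation ratio for the SOP. For every $\varepsilon>0$, both problems are NP-hard to approximate within $n^{1/2-\varepsilon}$, even for disjoint chains and 0/1 costs. In contrast, the strongest cutting-plane formulation of Khachai, Battaïa, Khachay and Sadykov has integrality gap $\Omega(n)$ already for singleton clusters and one chain. Finally, the PCGTSP with $m$ clusters of at most three nodes is NP-hard to approximate within $m^{1-\varepsilon}$.

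## 1 Introduction

The Sequential Ordering Problem goes back to Escudero (1988). A vehicle or a machine has to carry out a set of tasks, some of which must precede others, and it pays for every change from one task to the next. The closed-tour version is the PCATSP. If each task may be carried out at any node of a prescribed cluster, we obtain the PCGTSP.

Research on these problems has followed two directions. The first seeks linear relaxations that are both tight and tractable. Balas et al. (1995) introduced the predecessor, successor and precedence cycle breaking inequalities. Models with order variables or flows were developed by Sarin et al. (2005), Gouveia and Pesneau (2006), Gouveia and Ruthmair (2015), Letchford and Salazar-González (2016), and Gouveia et al. (2018). Khachai et al. (2022) carried many of these inequalities over to the PCGTSP and arranged them in a sequence of increasingly strong formulations, the last of which they call $M_5^*$. Such formulations are usually compared by dominance or by experiment. This leaves open how close to the optimum a tractable bound can be guaranteed to come.

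The second direction concerns approximation under the triangle inequality. The closest results are the following.

(i) Without precedence constraints, the asymmetric problem has a constant-factor approximation (Svensson et al. (2020)).

(ii) For symmetric costs, the case of one chain has approximation ratios below 2 (Armbruster et al. (2024); Böhm et al. (2024)). The former paper also gives the ratio $\ell+O(1)$ for $\ell$ independent chains.

(iii) For general orders, Charikar et al. (1997) excluded polylogarithmic ratios unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, and they gave algorithms for special cases. Bhatia et al. (2000) obtained algorithms and hardness results for the related loading time scheduling problem.

We know of no earlier sublinear ratio for asymmetric costs and arbitrary orders.

This paper determines the best possible exponent in both directions. All our results assume the triangle inequality.

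(i) A compact flow relaxation of the PCATSP can be rounded within a factor $\min\{\sqrt n,w\}\cdot n^{o(1)}$, where $w$ is the width of the order (Theorem 5). The approximation ratio carries over to the SOP.

(ii) The exponent $1/2$ is optimal for algorithms unless $\mathrm P=\mathrm{NP}$ (Theorem 10). Under the same assumption, it is optimal among all lower bounds computable in polynomial time. For the flow relaxation it is optimal unconditionally (Theorem 12).

(iii) The formulation $M_5^*$ has a linear integrality gap, on instances where the flow relaxation is exact (Theorem 1).

(iv) With clusters of at most three nodes, the exponent rises from $1/2$ to $1$ (Theorem 13).

The main new step is a recursive decomposition of a fractional solution into series and parallel parts. It relies on several known ideas. Narrow cuts come from An et al. (2015) and, for directed paths, from Friggstad et al. (2016). Labeling a node by its first predecessor in a random numbering is due to Cohen (1997). Random delays come from Leighton et al. (1994), and the completion of a thin arc set to a circulation comes from Asadpour et al. (2017). Our hardness proof uses graph products as in Feige and Kilian (1998). Reductions from coloring to the scheduling of chains were used by Mastrolilli and Svensson (2011).

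Section 2 states the problem and the flow model. Section 3 examines the known valid inequalities. Section 4 develops the decomposition, and Section 5 turns it into an algorithm. Section 6 contains the matching lower bounds, and Section 7 lists what remains open.

## 2 Problem statement

An instance of the PCATSP consists of

- a complete loopless digraph $(V,E)$ with $|V|=n$ and a depot $r\in V$;
- rational costs $c(u,v)\ge0$ with $c(u,v)\le c(u,p)+c(p,v)$, where $c(u,u)=0$;
- a partial order $\preceq$ on $N=V\setminus\{r\}$.

A tour is *feasible* if it starts and ends at $r$ and visits $N$ in the order of a linear extension of $\preceq$. The least cost of a feasible tour is denoted by OPT. The SOP asks instead for a Hamiltonian path with prescribed first and last nodes. In the PCGTSP, the nodes are partitioned into $m$ clusters, one of which is the depot. The order is given on the other clusters, and a tour visits exactly one node of each cluster.

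### 2.1 Preliminaries

We write $[a,b]=\{v: a\preceq v\preceq b\}$. A node of $N$ is *free* if it is comparable to no other node. The *components* of $X\subseteq N$ are the connected components of the comparability graph on $X$. The *width* is the largest size of an antichain.

As usual, $\delta^+(S)$ and $\delta^-(S)$ are the sets of arcs leaving and entering $S$, and $\delta(S)$ is their union. For $g\in\mathbb R^E$, we put $c(g)=\sum_e c_eg_e$ and denote by $g(S,S')$ the sum of $g$ over the arcs from $S$ to $S'$. A non-negative $u$–$v$ flow of value $\kappa$ costs at least $\kappa\,c(u,v)$, by path decomposition and the triangle inequality.

We use the following published results. All algorithms in this paper are deterministic.

**Fact A** (Svensson et al. (2020)). *If $x\ge0$ is a circulation with $x(\delta^+(S))\ge1$ for all $\varnothing\ne S\subsetneq V$, then a closed walk through all nodes of cost $O(c(x))$ can be found in polynomial time.*

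**Fact B** (Räcke (2008); see also Williamson and Shmoys (2011), Section 15.2). *Let $z\in\mathbb Q_+^E$ have connected support. One can compute in polynomial time a family $\mathcal R(z)$ of $n^{O(1)}$ non-empty proper subsets of $V$ with the following property. If $g\in\mathbb R_+^E$ satisfies $g(\delta(S))\le\mu\,z(\delta(S))$ for all $S\in\mathcal R(z)$, then $g(\delta(S))\le O(\log n)\,\mu\,z(\delta(S))$ for all $S\subseteq V$.*

Here $\mathcal R(z)$ consists of the cuts of the trees in Räcke's convex combination for the underlying undirected graph. The hypothesis says that the demands $g$ have congestion at most $\mu$ in each tree. They can therefore be routed in $z$ with congestion $O(\mu\log n)$.

**Fact C** (Zuckerman (2007)). *For every $\rho>0$, it is NP-hard to distinguish graphs $G$ on $g$ vertices with $\chi(G)\le g^\rho$ from those with $\chi(G)\ge g^{1-\rho}$.*

**Fact D** (Lovász (1975)). *The fractional chromatic number of a graph on $g$ vertices satisfies $\chi_f(G)\ge\chi(G)/(1+\ln g)$.*

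### 2.2 Compact MILP model

Let $x$ describe the tour, and let $f^v$ describe its part from the depot to $v$. The model $M_{\rm flow}$ minimizes $c(x)$ subject to

$$x(\delta^+(v))=x(\delta^-(v))=1\qquad(v\in V),\tag{1}$$

$$f^v\text{ is a unit } r\text{–}v\text{ flow with }0\le f^v\le x\qquad(v\in N),\tag{2}$$

$$f^u\le f^v\qquad(u\prec v).\tag{3}$$

Constraints (1)–(2) form the classical multi-commodity model (see Claus (1984)). Related couplings of flows appear in the papers cited in Section 1, and our contribution is the analysis of the model. If $x$ is integral, then it is a Hamiltonian cycle, $f^v$ is its initial path to $v$, and (3) expresses the precedence constraints.

Let $L$ be the value of the LP relaxation. By (1)–(2), we have $x(\delta^+(S))\ge1$ for all $\varnothing\neq S\subsetneq V$. Hence $x$ supports a unit flow between any two nodes, and

$$c(u,v)\le L\qquad(u,v\in V).\tag{4}$$

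The same argument shows that any relaxation implying the subtour constraints has integrality gap at most $n$.

## 3 Strength of the known valid inequalities

**Theorem 1.** *For every $k\ge3$, there is a PCATSP instance with $n=101(k+1)$ and 0/1 costs satisfying the triangle inequality, whose order consists of one chain and free nodes, such that $\mathrm{OPT}=L=k$ while the LP relaxation of $M_5^*$ has value at most $99$.*

We first describe the constraints of $M_5^*$ for singleton clusters. Numbers with the prefix K refer to Khachai et al. (2022). Call a node *special* if it is the depot or is not free. The model has arc variables $x$ and order variables $y$. Its *basic constraints* are:

- the degree equations, and the removal of certain arcs between special nodes;
- $x_{pq}\le y_{pq}$, $\;y_{pq}+y_{qp}=1$, and $y_{pq}=1$ for $p\prec q$;
- the triangle constraints $y_{pq}+x_{qp}+y_{qv}+y_{vp}\le2$;
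- inequalities (K22)–(K26), each of which bounds by 1 the sum of $x_{pq}+x_{qp}$ and some variables of arcs between special nodes.

Every other constraint has the form $x(S,S')\ge b$ with $S$ and $S'$ disjoint. We call the nodes outside $S\cup S'$ *omitted*. There are four types.

(a) The $\pi$-inequalities (K17) read $x(Z\setminus\pi(Z),(V\setminus Z)\setminus\pi(Z))\ge1$, where $\varnothing\ne Z\subseteq N$ and $\pi(Z)\subseteq N$ is the set of strict predecessors of nodes of $Z$. The $\sigma$-inequalities (K18) are their mirror images.

(b) In (K19), we have $b=1$, no free node is omitted, and each side contains a special node.

(c) In (K20)–(K21), we have $b=t+1$ and no free node is omitted. There is a chain $p_1\prec\dots\prec p_{2t+1}$ whose odd terms lie in $S$. Its even terms and the depot lie in $S'$.

(d) Each of (K27)–(K39) is given by distinct nodes $p_1,\dots,p_l\in N$, where $l\ge2$, and a number $\mu\in\{1,2\}$. Its right-hand side is $b=\mu-\sum_{i<l}(1-y_{p_ip_{i+1}})$. Some $2\mu$ terms of the sequence $r,p_1,\dots,p_l$ lie alternately on the two sides. At most two free nodes are omitted, and these are among the $p_i$.

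*Proof of Theorem 1.* Take sites $0,\dots,k$. Site $i$ contains a special node $a_i$ and 100 free nodes. Let $a_0=r$ and $a_k\prec a_{k-1}\prec\dots\prec a_1$. An arc costs 1 if it leads to a site with a smaller number, and 0 otherwise. These costs satisfy the triangle inequality.

Visiting the free nodes by increasing site and then the chain costs $k$. In $M_{\rm flow}$, the $k$ flows $f^{a_{k-1}}-f^{a_k},\dots,f^{a_1}-f^{a_2},\,x-f^{a_1}$ are non-negative, each costs at least 1, and their sum is at most $x$. Thus $\mathrm{OPT}=L=k$.

We now define a point of cost 99. Put $x=0.01$ on both arcs between $a_i$ and each free node of site $i$. Put $x=0.0099$ on each arc from a free node of site $i$ to a free node of site $i+1$, modulo $k+1$. All other arcs get 0. On pairs of chain nodes, $y$ follows the order, and on pairs of free nodes $y=1/2$. For a free node $p$ of site $i$ and $j\ge1$, put

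$$y_{a_jp}=1-y_{pa_j}=0.5+0.01\,\mathrm{sgn}(j-i).$$

All basic constraints are immediate except the triangle constraints on two chain nodes $a\prec a'$ and one free node $p$. There, the three $y$-terms sum either to at most $1.02$ or to $2-(y_{ap}-y_{a'p})\le2$. The $x$-term vanishes unless $p$ shares a site with $a$ or $a'$. In that case it is at most $0.01=y_{ap}-y_{a'p}$.

For the remaining constraints, we make two observations.

**Observation 1.** *Suppose that no free node is omitted. List the special nodes of $S\cup S'$ cyclically by site. Then $x(S,S')$ is at least the number of times a node of $S$ is followed by a node of $S'$.*

Indeed, send a unit flow between each such pair forward along the ring of sites, spread evenly over the free nodes. These flows use disjoint arcs and are bounded by $x$. Note that the count does not change when the cyclic order is reversed.

**Observation 2.** *If at most two free nodes are omitted and $|S|,|S'|\ge\mu$ with $\mu\in\{1,2\}$, then $x(S,S')\ge0.9\mu$.*

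To see this, choose $\mu$ disjoint terminal pairs in $S\times S'$. In each site, choose 94 free nodes that are neither omitted nor terminals. For each pair, send $0.9$ units forward along the ring, spread evenly over the chosen nodes. An arc at a terminal carries at most $0.9/94<0.0099$, and any other arc carries at most $1.8/94^2$. So the total flow is bounded by $x$.

Observation 1 settles types (b) and (c). It also settles a $\pi$-inequality in which $Z$ meets the chain, because the last chain node of $Z$ and the depot then lie on opposite sides. If $Z$ misses the chain, the inequality is a subtour constraint. It follows from the degree equations when one side is a singleton, and from Observation 2 otherwise. The $\sigma$-inequalities are treated symmetrically.

Consider type (d). If some $p_i$ is free, then $b\le\mu-0.49$ and Observation 2 applies. Otherwise no free node is omitted. Observation 1 then gives $x(S,S')\ge\mu$ if $p_1\prec\dots\prec p_l$, and $x(S,S')\ge1\ge b$ in all other cases. □

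## 4 Structure of fractional solutions

Fix an optimal solution $(x,f)$ of the relaxation of $M_{\rm flow}$. By (4), we may assume that $L>0$. We show that a set of nodes lying on a cheap part of the fractional tour can be cut into few consecutive stages, each made of sets that lie on much cheaper parts.

### 4.1 A decomposition of partial orders

Put $\ell=\lceil\log_2n\rceil$ and $\beta=6\ell^2$.

**Lemma 2.** *For any $X\subseteq N$, one can compute in polynomial time a map $\psi:X\to\{1,\dots,\beta\}$ such that*

*(i) $u\preceq v$ implies $\psi(u)\le\psi(v)$;*

*(ii) every component of every set $\psi^{-1}(i)$ is contained in $[a,b]$ for some $a,b\in X$.*

*Proof.* Let $D^-(v)=\{u\in X:u\preceq v\}$ and $D^+(v)=\{u\in X:v\preceq u\}$. Call a pair $(A,B)$ *close* if $A\subseteq B$, $|B|\le2|A|$, and the two sets are both of the form $D^-(\cdot)$ or both of the form $D^+(\cdot)$. With $k=2\ell+1$, there are fewer than $2n^2\le2^k$ close pairs.

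Number $X$ uniformly at random. Call a close pair *bad* if the first element of $A$ is not among the first $k$ elements of $B$. This is impossible when $|B\setminus A|<k$, and otherwise it has probability

$$\prod_{i=0}^{k-1}\frac{|B\setminus A|-i}{|B|-i}\le2^{-k}.$$

Hence the expected number of bad pairs is less than 1. Given an initial segment of the numbering, each conditional probability is 0, 1, or a product of the same kind. The method of conditional expectations therefore finds a numbering with no bad pair.

Label $v$ by $(a(v),b(v))$, where $a(v)$ and $b(v)$ are the first elements of $D^-(v)$ and $D^+(v)$. Take any chain and divide it into at most $\ell$ groups according to $\lfloor\log_2|D^-(v)|\rfloor$. If $v'$ is the last node of a group, then $(D^-(v),D^-(v'))$ is close for every $v$ in the group. So $a(v)$ takes at most $k$ values on the group, and at most $k\ell$ values on the chain. It never returns to a previous value, since its number cannot increase. The dual argument applies to $b(v)$. Thus the label changes fewer than $2k\ell\le\beta$ times along any chain.

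Let $\psi(v)$ be one plus the largest number of label changes along a chain ending at $v$. This is a longest path computation, and (i) holds. Comparable nodes with equal values of $\psi$ have equal labels. Hence all nodes of a component of $\psi^{-1}(i)$ share one label $(a,b)$ and lie in $[a,b]$. □

### 4.2 Short sets

Add to the order a least element $\bot$ and a greatest element $\top$, both located at the depot, and put $f^\bot=0$ and $f^\top=x$. For $a\preceq b$, the vector $f^{ab}=f^b-f^a$ is non-negative and carries one unit from $a$ to $b$. For $S\subseteq N$, define

$$\nu_{ab}(S)=f^{ab}(\delta^-(S))+\mathbf 1_{a\in S}=f^{ab}(\delta^+(S))+\mathbf 1_{b\in S}.$$

This is the fractional number of visits to $S$ between $a$ and $b$. We have

$$\nu_{a'b'}(S)\le\nu_{ab}(S)\qquad(a\preceq a'\preceq b'\preceq b),\tag{5}$$

because $f^{ab}\ge f^{aa'}+f^{a'b'}$ and $f^{aa'}(\delta^-(S))\ge\mathbf 1_{a'\in S}-\mathbf 1_{a\in S}$. Taking $a'=b'$ gives

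$$\nu_{ab}(S)\ge1\qquad\text{if }S\cap[a,b]\ne\varnothing.\tag{6}$$

A non-empty set $T\subseteq N$ is *$(\lambda,\eta)$-short*, with *witness* $(a,b,W)$, if $T\subseteq[a,b]$, $T\subseteq W\subseteq N$, and

$$\sum_{u,v\in W}c(u,v)f^{ab}_{uv}\le\lambda,\qquad\nu_{ab}(W)\le1+\eta.$$

For example, $N$ is $(L,0)$-short with witness $(\bot,\top,N)$. Short sets are always stored together with their witnesses.

Given such a set, write $F=f^{ab}$ and $\nu=\nu_{ab}$. For distinct $u,v\in T$, put

$$\kappa(u,v)=\min\{F(S,W\setminus S):S\subseteq W,\ u\in S,\ v\notin S\}.$$

Fix $0<\theta\le1/4$, and write $u\rightsquigarrow v$ if $u=v$ or $\kappa(u,v)\ge\theta$.

**Lemma 3.** *If $\eta\le1/2$, then $\rightsquigarrow$ is a total preorder on $T$ that extends $\preceq$. Moreover, $u\rightsquigarrow v$ implies $c(u,v)\le\lambda/\theta$.*

*Proof.* A cut separating $u$ from $v$ separates either $u$ from $p$ or $p$ from $v$, which gives transitivity. If $\kappa(u,v)\ge\theta$, then the restriction of $F$ to $W$ supports a $u$–$v$ flow of value $\theta$. Hence $\theta c(u,v)\le\lambda$.

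Let $u\prec v$, and let $S$ attain $\kappa(u,v)$. Then $f^{uv}(\delta^+(S))\ge1$, while (5) gives $f^{uv}(\delta^+(W))=\nu_{uv}(W)-1\le\eta$. Since $f^{uv}\le F$, we obtain $\kappa(u,v)\ge1-\eta\ge\theta$.

It remains to prove totality. Let $S$ and $S'$ attain $\kappa(u,v)$ and $\kappa(v,u)$, and put

$$A=S\setminus S',\quad B=S'\setminus S,\quad I=S\cap S',\quad O=W\setminus(S\cup S').$$

For $Z\subseteq W$, let $\iota(Z)=F(V\setminus W,Z)+\mathbf 1_{a\in Z}$. This function is additive, and $\iota(W)\le1+\eta$. As $u\in A$ and $v\in B$, inequality (6) gives

$$2\le\nu(A)+\nu(B)=\iota(A\cup B)+F(A,B)+F(B,A)+F(I,A\cup B)+F(O,A\cup B).$$

The last term is at most $\nu(O)=\iota(O)+F(A\cup B\cup I,O)$. After this substitution, the $F$-terms count disjoint sets of arcs, and each of these arcs goes from $S$ to $W\setminus S$ or from $S'$ to $W\setminus S'$. Therefore

$$2\le1+\eta+\kappa(u,v)+\kappa(v,u).$$

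One of the two values of $\kappa$ is thus at least $1/4$. □

### 4.3 Splitting a short set

**Lemma 4.** *Let $T$ be $(\lambda,\eta)$-short with $\lambda>0$ and $\eta\le1/2$, and let $R$ be a positive integer. One can partition $T$ in polynomial time into a sequence of at most $3\beta R$ stages, each designated serial or parallel, such that:*

*(i) if $u\preceq v$, then the stage of $u$ is not later than that of $v$;*

*(ii) $c(u,v)\le\lambda/\theta$ if the stage of $u$ is earlier than that of $v$, or if both nodes lie in the same parallel stage;*

*(iii) every serial stage, and every component of a parallel stage, is $(\lambda/R,\eta+2\theta)$-short.*

*Proof.* Let $T_1,\dots,T_k$ be the equivalence classes of $\rightsquigarrow$, in increasing order.

**Step 1: nested cuts.** For $1\le i<k$, minimize $F(W\setminus U,U)$ over the sets $U\subseteq W$ with $U\cap T=T_1\cup\dots\cup T_i$. Let $U_i$ be the inclusion-minimal minimizer, which one minimum cut computation provides. Put $U_0=\varnothing$ and $U_k=W$.

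Each minimum is less than $\theta$. Indeed, take $u\in T_i$, $v\in T_{i+1}$ and a set $S$ attaining $\kappa(v,u)<\theta$. No node $u'\rightsquigarrow u$ lies in $S$, and every node $v'$ with $v\rightsquigarrow v'$ does. So $W\setminus S$ is admissible.

The sets $U_i\cap U_{i+1}$ and $U_i\cup U_{i+1}$ are admissible for $i$ and $i+1$, respectively. By submodularity, both are minimizers, and hence $U_i\subseteq U_{i+1}$.

Let $p<q$. Counting entering arcs gives $\nu(U_q)\le\nu(W)+\theta$, and counting leaving arcs gives $\nu(U_q\setminus U_p)\le\nu(U_q)+\theta$. Thus

$$\nu(U_q\setminus U_p)\le1+\eta+2\theta.\tag{7}$$

**Step 2: a clock.** Put $W_i=U_i\setminus U_{i-1}$ and $c_i(g)=\sum_{u\in W_i,\,v\in W}c(u,v)g_{uv}$. For $v\in T_i$, define

$$\tau(v)=\sum_{l<i}c_l(F)+c_i(f^{av})\in[0,\lambda].$$

We have $\tau(u)\le\tau(v)$ if the class of $u$ is earlier than that of $v$, and also if $u\preceq v$. Partition $[0,\lambda]$ into $R$ consecutive intervals of length $\lambda/R$, and call their preimages under $\tau$ *layers*. The stages are listed layer by layer.

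**Step 3: the stages of a layer.** Let $T_p$ and $T_q$ be the first and last classes that meet a non-empty layer $Y$. Divide $Y$ into the parts

$$Y\cap T_p,\qquad T_{p+1}\cup\dots\cup T_{q-1},\qquad Y\cap T_q,$$

in this order. There is just one part if $p=q$, and an empty middle part is dropped.

The middle part is a serial stage with witness $(a,b,U_{q-1}\setminus U_p)$. The bound on visits is (7). For $u\in Y\cap T_p$ and $v\in Y\cap T_q$, the cost in the definition of shortness is at most

$$\sum_{p<l<q}c_l(F)\le\tau(v)-\tau(u)\le\lambda/R.$$

To each outer part $Y\cap T_i$ we apply Lemma 2, and we take the non-empty sets $\psi^{-1}(1),\psi^{-1}(2),\dots$ as parallel stages. A component of such a stage lies in $[a',b']$ for some $a',b'\in Y\cap T_i$. It has witness $(a',b',W_i)$. The cost is at most $c_i(f^{a'b'})=\tau(b')-\tau(a')\le\lambda/R$, and the bound on visits follows from (5) and (7).

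This proves (iii), with at most $(2\beta+1)R\le3\beta R$ stages. Property (i) holds because $\tau$, the class index and $\psi$ are monotone. Finally, a node of an earlier stage never lies in a later class than a node of a later stage, and each parallel stage lies within one class. So (ii) follows from Lemma 3. □

## 5 Rounding algorithm

**Theorem 5.** *There is a deterministic polynomial-time algorithm that, for any PCATSP instance with the triangle inequality and an order of width $w$, finds a feasible tour of cost at most*

$$\min\{\sqrt n,w\}\cdot2^{O(\sqrt{\log n\log\log n})}\cdot L.$$

For the bound $\sqrt n$, the tour consists of $n^{1/2+o(1)}$ closed walks, called *rounds*. A round serves mutually incomparable items, each of which is a single node or a cheap path. The difficulty is the cost of getting from the end of one path to the start of another. We control it by delaying parallel components independently.

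### 5.1 Pieces and rounds

Assume $n\ge16$, take logarithms to base 2, and put

$$d=\Bigl\lceil\sqrt{\log n/\log\log n}\,\Bigr\rceil,\qquad R=\lceil n^{1/(2d)}\rceil,\qquad\theta=\frac1{4d}.$$

For $0\le j\le d$, put

$$\lambda_j=LR^{j-d},\qquad\eta_j=2\theta(d-j)\le\tfrac12,\qquad\Delta_j=\lambda_j/\theta,\qquad h_j=(6\beta R)^j.$$

Then $h_d\le(12\beta)^d\sqrt n$, which is polynomially bounded.

We build a tree of *pieces*, in which a piece of level $j$ is a $(\lambda_j,\eta_j)$-short set. The root is $N$ and has level $d$. A piece of level $j$ is *small* if it has at most $h_j$ nodes, and *large* otherwise.

- A small piece is a leaf.
- A large piece of level $j\ge1$ is split by Lemma 4. Its children, of level $j-1$, are its serial stages and the components of its parallel stages.
- A large piece of level 0 is a leaf, called a *run*. We order it by the classes of $\rightsquigarrow$, and by a linear extension of $\preceq$ within each class. By Lemma 3, this gives a path that respects $\preceq$ and whose arcs cost at most $\Delta_0$ each.

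Pieces of the same level are disjoint, so level $j$ has at most $n/h_j$ large pieces. A large piece that arises as a component of a parallel stage is called a *leader*.

The rounds are numbered $0,\dots,h_d-1$. Each piece of level $j$ receives a *window* of $h_j$ consecutive rounds, and the root receives all rounds. The window of a split piece of level $j+1$ is divided into $3\beta R$ consecutive *slots* of length $2h_j$, and the $i$-th stage is assigned the $i$-th slot. The window of a child $C$ starts $\xi_C$ rounds after the start of its slot. For a leader, the *delay* $\xi_C\in\{0,\dots,h_j-1\}$ is chosen in Subsection 5.2. For all other pieces, $\xi_C=0$.

A run is served in the only round of its window. The nodes of a small piece are served in distinct rounds of its window, in the order of a linear extension. The *items* are the runs and the individual nodes of the small pieces.

**Lemma 6.** *For any delays, if $u\prec v$ lie in different items, then $u$ is served in an earlier round than $v$.*

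*Proof.* Consider the lowest piece containing both nodes. If it is small, the claim holds by construction. Otherwise, $u$ and $v$ lie in different children. Different children in one stage are mutually incomparable, so Lemma 4(i) puts $u$ in an earlier stage, and hence in an earlier slot. □

### 5.2 Choice of the delays

A run *belongs* to the first leader on its path to the root, which may be the run itself. If there is no such leader, the run belongs to the root. The runs belonging to a piece $C$ are reached from $C$ through serial stages only. Consequently, they occupy distinct rounds, and their positions within the window of $C$ do not depend on any delay.

For a leader $C$, list its runs in the order of their rounds. Join the end of each run to the start of the next, and the end of the last to the start of the first. Let $K_C$ be the incidence vector of this cycle, with $K_C=0$ if $C$ has no runs.

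**Lemma 7.** *The sum of $c(K_C)$ over all leaders is at most $\Gamma=3nR\Delta_0$.*

*Proof.* The arcs inside runs cost at most $n\Delta_0$ in total.

Consider an arc joining a run $P$ to the next run $P'$ of the same leader. Let their lowest common ancestor have level $j+1$, and let $T'$ be its child containing $P'$. Since $P$ lies in an earlier stage, the arc costs at most $\Delta_{j+1}$ by Lemma 4(ii). Charge it to $T'$, which is a large serial stage. The run $P'$ is the earliest run in $T'$ that belongs to the first leader above $T'$, so $T'$ is charged only once.

The closing arc of a leader $C$ of level $j$ lies within a parallel stage of its parent. It also costs at most $\Delta_{j+1}$, and we charge it to $C$.

Every large piece is charged at most once. The total is therefore at most

$$n\Delta_0+\sum_{j<d}\frac n{h_j}\Delta_{j+1}\le n\Delta_0\Bigl(1+R\sum_{j\ge0}(6\beta)^{-j}\Bigr)\le3nR\Delta_0.\qquad\square$$

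A *return flow* for a set of runs is a non-negative integral flow with one unit of supply at the end of each run and one unit of demand at its start.

**Lemma 8.** *One can compute in polynomial time the delays, and a return flow for the runs of each round, such that these flows have total cost $O(\log^2n)\,(d\,h_dL+\Gamma)$.*

*Proof.* Each round contains at most one run belonging to the root. By (4), direct return arcs for these runs cost at most $h_dL$ in total.

We treat the leaders level by level, for $j=d-1,\dots,0$. When level $j$ is reached, the slots of its leaders are already fixed. For each round $t$, put

$$z_t=x+\frac1{h_j}\sum_CK_C,$$

where the sum is over the leaders of level $j$ whose slot contains $t$. This is a circulation, and $z_t(\delta(S))\ge1$ for all $\varnothing\neq S\subsetneq V$.

Suppose first that the delays of level $j$ are independent and uniform. Let $X_{CtS}=1$ if round $t$ contains a run belonging to $C$ with exactly one end in $S$, and let $X_{CtS}=0$ otherwise. Each such run contains an arc of $\delta(S)$. It falls in round $t$ with probability at most $1/h_j$, and only if the slot of $C$ contains $t$. Hence

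$$\sum_C\mathbb E X_{CtS}\le z_t(\delta(S)).$$

Using the families of Fact B, define

$$\Phi=\sum_t\ \sum_{S\in\mathcal R(z_t)}\ \prod_C\Bigl(1+\frac{X_{CtS}}{z_t(\delta(S))}\Bigr).$$

By independence, each product has expectation at most $e$, so $\mathbb E\Phi\le n^{O(1)}$. Its conditional expectations also factor over the leaders and can be computed in polynomial time. We can thus fix the delays one at a time so that $\Phi\le n^{O(1)}$. Since $(1+1/z)^z\ge2$ for $z\ge1$, this yields

$$\sum_CX_{CtS}\le O(\log n)\,z_t(\delta(S))\qquad(S\in\mathcal R(z_t)).$$

Now consider the runs of round $t$ that belong to leaders of level $j$, and apply Fact B to the arcs joining their ends. For some $\gamma=O(\log^2n)$, every set $S$ separates the ends of at most

$$\gamma\,z_t(\delta(S))=2\gamma\,z_t(\delta^+(S))$$

of these runs. In particular, this bounds the net supply in $S$. By the max-flow min-cut theorem, the supplies can be sent to the demands within the capacities $2\gamma z_t$. An integral minimum cost flow without capacities therefore costs at most $2\gamma\,c(z_t)$.

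A slot has $2h_j$ rounds, so $\sum_tc(z_t)\le h_dL+2\sum_Cc(K_C)$, where $C$ ranges over the leaders of level $j$. Summing over $j$ and applying Lemma 7 completes the proof. □

### 5.3 Assembling the tour

*Proof of Theorem 5.* Solve the relaxation, build the tree of pieces, and apply Lemma 8. By Fact A, find a closed walk $H$ through all nodes of cost $O(L)$.

For each round, form the multigraph consisting of $H$, the return flow of the round, and one arc from the start to the end of each of its runs. This multigraph is connected and Eulerian. Traverse it from the depot. On meeting the arc of a run, follow the run instead and serve its nodes in order. Serve each single-node item of the round at its first visit.

Concatenate the rounds, and shortcut the resulting walk to the moments of service. By Lemma 6, we obtain a feasible tour. Its cost is at most

$$O(h_dL)+n\Delta_0+O(\log^2n)(d\,h_dL+\Gamma)=O(d\log^2n)\bigl(h_d+nR^{1-d}\bigr)L.$$

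Here $h_d\le(12\beta)^d\sqrt n$ and $nR^{1-d}\le R\sqrt n$. Both $(12\beta)^d$ and $R$ are $2^{O(\sqrt{\log n\log\log n})}$, which proves the bound with $\sqrt n$.

For the bound with $w$, keep $d$ and $\theta$, take $R=\lceil n^{1/d}\rceil$, and redefine $\lambda_j$ and $\Delta_j$ accordingly. Split every piece down to level 0, whatever its size, and order each leaf as a run. Visit the leaves in depth-first order, taking the children of each piece in the order of their stages. This tour is feasible by the argument of Lemma 6.

By induction on the depth, distinct pieces reached from the root by the same sequence of stage numbers are mutually incomparable. Level $j$ therefore has at most $w(3\beta R)^{d-j}$ pieces. An arc from one child of a piece of level $j+1$ to the next child costs at most $\Delta_{j+1}$, by Lemma 4(ii). Including the two depot arcs, the tour costs at most

$$2L+n\Delta_0+\sum_{j<d}w(3\beta R)^{d-j}\Delta_{j+1}=O\bigl(dR(3\beta)^d\bigr)\,wL.$$

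The factor in front of $wL$ is again $2^{O(\sqrt{\log n\log\log n})}$. We return the cheaper of the two tours. □

**Corollary 9.** *The SOP with the triangle inequality can be approximated in deterministic polynomial time within $\min\{\sqrt n,w\}\cdot2^{O(\sqrt{\log n\log\log n})}$.*

*Proof.* Regard the first and last nodes as the least and greatest elements of the order. Fix an optimal path, and let $B$ be the largest value of $c(u,v)$ with $u$ before $v$ on it. By the triangle inequality, $B$ is at most the cost of this path.

Add the precedence $v\prec u$ whenever $c(u,v)>B$, and take the transitive closure. The optimal path remains feasible, and the width does not increase. Replace $c$ by $\min\{c,B\}$, which preserves the triangle inequality, and make the first node the depot.

The new tour optimum is at most twice the original path optimum. Deleting the last arc of any feasible tour gives a feasible path whose arc costs were not changed. It remains to apply Theorem 5 for each of the at most $n^2$ candidates for $B$ that give an acyclic relation, and to return the cheapest path. □

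## 6 Lower bounds

All instances in this section use the same kind of costs. The non-depot nodes are arranged in a sequence of *gates*. Each gate consists of two *lanes*, and each lane is a linearly ordered set of nodes. For distinct nodes, write $u\sqsubset v$ if $u$ is the depot, if $u$ lies in an earlier gate than $v$, or if $u$ comes before $v$ in the same lane. Put

$$c(u,v)=0\ \text{ if }u\sqsubset v,\qquad c(u,v)=1\ \text{ otherwise.}$$

Since $\sqsubset$ is transitive, these costs satisfy the triangle inequality. The last arc of a tour costs 1. Deleting the unit arcs from a tour of cost $K$ leaves $K$ paths, called *passes*. No pass meets both lanes of a gate.

### 6.1 Hardness of the PCATSP and the SOP

**Theorem 10.** *For every $\varepsilon\in(0,1/2)$, it is NP-hard to approximate the optimum value of the PCATSP, or of the SOP, within $n^{1/2-\varepsilon}$. This holds for asymmetric 0/1 costs with the triangle inequality and orders that are disjoint unions of chains.*

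Let $G$ be a graph on $g$ vertices, let $k\ge1$, and put $A=V(G)^k$ and $M=g^k$. We define an instance $I(G,k)$.

Its gates are the triples $(t,i,e)$ with $1\le t\le M$, $1\le i\le k$ and $e\in E(G)$, in lexicographic order. We call $t$ the *repetition*. The two lanes of the gate $(t,i,e)$ are named after the ends of $e$. For each $a\in A$ with $a_i\in e$, this gate has a node $(t,i,e,a)$ in lane $a_i$. The order within a lane is arbitrary.

For each $a\in A$, the nodes with last entry $a$ form a precedence chain, ordered by their gates. There are no other precedences. The number of nodes satisfies $n\le1+k(g-1)M^2\le kg^{2k+1}$.

**Lemma 11.** *The instance $I(G,k)$ satisfies $\frac12\chi_f(G)^k\le\mathrm{OPT}\le\chi(G)^k$.*

*Proof.* Take an optimal coloring of $G$, and color each $a\in A$ by the vector of the colors of its entries. The chains of one color never use both lanes of a gate, so their nodes can be visited together in the order $\sqsubset$ at no cost. Treating the colors one after another gives the upper bound.

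For the lower bound, LP duality gives weights $\omega\ge0$ on $V(G)$ with total $\chi_f(G)$ and with weight at most 1 on each independent set. Put $\omega(a)=\prod_i\omega(a_i)$, so that $\omega(A)=\chi_f(G)^k\le M$.

Consider a feasible tour with $K$ passes. We may assume that $K\le M/2$, since otherwise the bound already holds. Let $A_{tp}$ consist of those $a\in A$ whose nodes in repetition $t$ all lie in pass $p$. Along a chain, the pass number never decreases, so it changes fewer than $K$ times. Each $a$ therefore belongs to at least $M-K\ge M/2$ of the sets $A_{tp}$.

If $a,a'\in A_{tp}$ and $e=\{a_i,a_i'\}$ were an edge, then pass $p$ would meet both lanes of the gate $(t,i,e)$. So $A_{tp}$ is contained in a product of $k$ independent sets, and $\omega(A_{tp})\le1$. It follows that

$$\frac M2\,\chi_f(G)^k\le\sum_{t,p}\omega(A_{tp})\le MK.\qquad\square$$

*Proof of Theorem 10.* Put $\rho=\varepsilon/3$ and $k=\lceil1/\varepsilon\rceil$. Apply the construction to the graphs of Fact C, which takes polynomial time. We may assume that $g$ is large.

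If $\chi(G)\le g^\rho$, then $\mathrm{OPT}\le g^{\rho k}$. If $\chi(G)\ge g^{1-\rho}$, then Lemma 11 and Fact D give

$$\mathrm{OPT}-1\ge\frac12\Bigl(\frac{g^{1-\rho}}{1+\ln g}\Bigr)^k-1\ge g^{(1-2\rho)k}.$$

The two cases differ by a factor of at least $g^{(1-\varepsilon)k}$. This exceeds $n^{1/2-\varepsilon}$, because $n+1\le g^{2k+2}$ and $(1-2\varepsilon)(k+1)<(1-\varepsilon)k$.

For the SOP, start at the depot and end at one new node placed in an additional last gate. The path optimum is $\mathrm{OPT}-1$, so the same estimates apply. □

### 6.2 Integrality gap of the flow model

**Theorem 12.** *For infinitely many $n$, the relaxation of $M_{\rm flow}$ has integrality gap $\Omega(\sqrt{n/\log n})$ on PCATSP instances with the triangle inequality.*

*Proof.* Take $I(G,k)$, where $G$ is a single edge. Immediately before each gate, insert a new gate with one free node in each lane. Then $n=\Theta(k4^k)$. By shortcutting, the new nodes do not decrease the optimum, so Lemma 11 gives $\mathrm{OPT}\ge2^{k-1}$.

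Choose one lane of every gate independently and uniformly. Form a Hamiltonian cycle that leaves the depot, traverses all chosen lanes, then traverses all other lanes, and returns. This cycle may violate the precedences, and it costs 2. Let $x$ be its expected incidence vector. Then $x$ satisfies (1) and the subtour constraints, so the flows (2) exist for the free nodes.

The vector $x$ equals 1 along every lane. It equals $1/2$ on each arc from the end of a lane to the start of a lane of the next gate, and on both arcs from the depot to the first gate.

For a chain $a$, take the unit flow that leaves the depot, splits evenly in every new gate, and follows the lane of $a$ in every original gate. This flow is bounded by $x$. For each node $v$ of the chain, let $f^v$ be the part of the flow up to $v$. Then (2) and (3) hold, and $L\le2$. □

### 6.3 Clusters

The PCGTSP with the triangle inequality has an elementary $m$-approximation. For each choice of the depot node $r$, select in every other cluster a node $v$ minimizing $c(r,v)+c(v,r)$, and follow any linear extension. For the right $r$, each of these minima is at most OPT, and the tour costs at most their sum. The exponent of this ratio cannot be improved.

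**Theorem 13.** *For every $\varepsilon\in(0,1)$, it is NP-hard to approximate the optimum value of the PCGTSP within $m^{1-\varepsilon}$. This holds for asymmetric 0/1 costs with the triangle inequality and clusters of at most three nodes.*

*Proof.* Take a 3-CNF formula with $q$ clauses, and put $M=(2q)^{\lceil1/\varepsilon\rceil}$. The gates are the pairs $(t,i)$, in lexicographic order, where $1\le t\le M$ and $i$ is a variable. The lanes of $(t,i)$ are named after the two literals of $i$.

For each repetition $t$ and each clause, create a cluster with one node in the lane of each literal of the clause. All clusters of repetition $t$ precede all clusters of repetition $t+1$. With a singleton depot, $m=1+qM\le M^{1+\varepsilon}$.

If the formula is satisfiable, fix a satisfying assignment and select a true literal in every cluster. The selected nodes form one pass, so $\mathrm{OPT}=1$.

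If it is not satisfiable, then in any feasible tour the nodes selected in each repetition meet both lanes of some gate. These nodes are visited consecutively, so each repetition contains a unit arc. Hence $\mathrm{OPT}>M>m^{1-\varepsilon}$. □

## 7 Conclusion

Under the triangle inequality, and unless $\mathrm P=\mathrm{NP}$, the approximation exponent is $1/2$ for the PCATSP and the SOP, and it is $1$ for the asymmetric PCGTSP. For the PCATSP, the optimal exponent is attained by a compact model whose flows are nested along the order. The cut inequalities collected in $M_5^*$ do not attain it. These are worst-case statements, and we have not compared the models on benchmark instances.

Three questions are not settled here. Our algorithm applies to symmetric costs, but our lower bounds do not. The case of clusters with at most two nodes lies between Theorems 5 and 13. Finally, we do not know whether the factor $2^{O(\sqrt{\log n\log\log n})}$ can be made polylogarithmic.

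## References

H.-C. An, R. Kleinberg, and D. B. Shmoys. Improving Christofides' algorithm for the s-t path TSP. *J. ACM*, 62(5), 2015.

S. Armbruster, M. Mnich, and M. Nägele. A (3/2+1/e)-approximation algorithm for Ordered TSP. arXiv:2405.06244, 2024.

A. Asadpour, M. X. Goemans, A. Mądry, S. Oveis Gharan, and A. Saberi. An O(log n/log log n)-approximation algorithm for the asymmetric traveling salesman problem. *Operations Research*, 65(4), 2017.

E. Balas, M. Fischetti, and W. R. Pulleyblank. The precedence-constrained asymmetric traveling salesman polytope. *Math. Program.*, 68:241–265, 1995.

R. Bhatia, S. Khuller, and J. Naor. The loading time scheduling problem. *J. Algorithms*, 36(1), 2000.

M. Böhm, Z. Friggstad, T. Mömke, and J. Spoerhase. Approximating traveling salesman problems using a bridge lemma. arXiv:2405.12876, 2024.

M. Charikar, R. Motwani, P. Raghavan, and C. Silverstein. Constrained TSP and low-power computing. In *WADS*, LNCS 1272, 1997.

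A. Claus. A new formulation for the travelling salesman problem. *SIAM J. Algebraic Discrete Methods*, 5(1), 1984.

E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. Syst. Sci.*, 55(3), 1997.

L. F. Escudero. An inexact algorithm for the sequential ordering problem. *European J. Oper. Res.*, 37(2):236–249, 1988.

U. Feige and J. Kilian. Zero knowledge and the chromatic number. *J. Comput. Syst. Sci.*, 57(2), 1998.

Z. Friggstad, A. Gupta, and M. Singh. An improved integrality gap for asymmetric TSP paths. *Math. Oper. Res.*, 41(3), 2016.

L. Gouveia and P. Pesneau. On extended formulations for the precedence constrained asymmetric traveling salesman problem. *Networks*, 48(2):77–89, 2006.

L. Gouveia and M. Ruthmair. Load-dependent and precedence-based models for pickup and delivery problems. *Computers & Operations Research*, 63:56–71, 2015.

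L. Gouveia, P. Pesneau, M. Ruthmair, and D. Santos. Combining and projecting flow models for the (precedence constrained) asymmetric traveling salesman problem. *Networks*, 71(4):451–465, 2018.

D. Khachai, O. Battaïa, M. Khachay, and R. Sadykov. An exact approach for the precedence constrained generalized traveling salesman problem. Preprint, 20 November 2022.

F. T. Leighton, B. M. Maggs, and S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 14(2), 1994.

A. N. Letchford and J.-J. Salazar-González. Stronger multi-commodity flow formulations of the (capacitated) sequential ordering problem. *European J. Oper. Res.*, 251:74–84, 2016.

L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.*, 13(4), 1975.

M. Mastrolilli and O. Svensson. Hardness of approximating flow and job shop scheduling problems. *J. ACM*, 58(5), 2011.

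H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.

S. C. Sarin, H. D. Sherali, and A. Bhootra. New tighter polynomial length formulations for the asymmetric traveling salesman problem with and without precedence constraints. *Oper. Res. Lett.*, 33(1):62–70, 2005.

O. Svensson, J. Tarnawski, and L. A. Végh. A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *J. ACM*, 67(6), 2020.

D. P. Williamson and D. B. Shmoys. *The Design of Approximation Algorithms*. Cambridge University Press, 2011.

D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
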